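# Measuring traction: linear convergence and spherical codes in an inner approximation scheme for probability maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fábián (2020) proved that an inner approximation scheme for regularized normal probability maximization converges, provided each new column attains a fixed fraction $\theta$ of the best reduced cost. We show that the convergence is linear under the same hypothesis. We then estimate the asymptotic number of iterations spent on one bit of accuracy, in dimension $n\ge 3$ and in the worst case over ties in the master problems. This number is at most $(n+1)(47/\theta)^{n/2+1}$, and for $\theta\le 1/2$ it can reach $\theta^{-n/2}$. With exact column generation, its worst-case value is the kissing number of $\mathbb R^n$, up to a factor $O(n\log n)$. Shallower cuts can do exponentially better. If the step from the master solution to an accurately computed column is shortened by the factor $1/n$, then $O(n^2\log n)$ iterations per bit suffice asymptotically, whatever the conditioning. For a variant with one gradient and two columns per iteration, we prove a non-asymptotic bound that is polynomial in the dimension and in a global condition number.

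**Keywords** Convex optimization · Probabilistic problems · Column generation · Cutting-plane method · Spherical codes

## 1 Introduction

We wish to make the probability $F(Tx)$ as large as possible, where $F$ is the distribution function of a nondegenerate standard normal vector in $\mathbb R^n$. In convex form, the problem reads
$$\min\ -\log F(Tx)\quad\text{subject to}\quad Ax\le b. \tag{1}$$
The scheme of Fábián et al. (2018) replaces the epigraph of the objective by an inner approximation built on finitely many test points. It solves the resulting linear programming problem, and generates a new test point by a line search starting from the solution.

The main convergence result is Theorem 9 of Fábián (2020). For a regularized objective, the primal and dual values tend to the optimum if each new column attains a fixed fraction of the best reduced cost. The proof uses compactness and gives no rate. In Sect. 8 of that paper, an iteration count of order $1/\epsilon$ is suggested, heuristically, from the average behavior of the simplex method.

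We prove that $O(\log(1/\epsilon))$ iterations suffice for the unchanged scheme, and we bound the coefficient of the logarithm from both sides. This coefficient turns out to depend sharply on the length of the step to the new test point.

### 1.1 The broader context: rates of cutting-plane methods

In dual terms, the scheme is an inexact form of the method of Kelley (1960). Csizmás et al. (2024) extended the convergence theorem to cuts whose quality does not persistently deteriorate to zero, and so covered random coordinate steps. We know of no earlier rate for the scheme.

For general convex functions, packing arguments bound the work of Kelley's method by a power of $1/\epsilon$ whose exponent grows with the dimension; see Lan (2022). Exponential dependence on the dimension appears in Nemirovski's nonsmooth example; see Sect. 3.3.2 of Nesterov (2004). Geometric rates for cutting-plane variants, under curvature hypotheses, go back to Wolfe (1970), Topkis (1982), and Dempster and Merkovsky (1995). Zhou et al. (2018) prove linear convergence when a strongly convex term is kept in the master problem and a polyhedral term is approximated. In our setting these roles are reversed, so the master problem has no stabilizing term.

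Shortened steps are familiar from the smoothing method of Wentges (1997) and the in-out method of Ben-Ameur and Neto (2007). Those methods maintain a stability center, which the rules below do not need.

### 1.2 Overview of the paper

Sections 2 and 3 fix the setting and the rules for generating columns. Section 4 bounds the iterates in terms of the duality gap. Linear convergence is proved in Sect. 5. Section 6 connects the step length with spherical codes, and Sect. 7 gives nearly matching lower bounds.

The table lists the resulting coefficients of $\log_2(1/\epsilon)$. Here $\kappa$ is the condition number of the Hessian at the optimum. $M(n,s)$ is the largest number of unit vectors in $\mathbb R^n$ with pairwise inner products at most $s$, and $\tau_n=M(n,1/2)$ is the kissing number.

| Rule | Upper bound, every problem | Lower bound, worst case |
|---|---|---|
| Fraction $\theta$ of the best reduced cost | $(n+1)(47/\theta)^{n/2+1}$ | $\theta^{-n/2}$ for some such rule, if $\theta\le\frac12$ |
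| Single line search | $(n+1)(47\kappa)^{n/2+1}$ | $\Omega(\tau_n)$, already for $\kappa=1$ |
| Exact column | $O(n\log n)\,\tau_n$ | $\Omega(\tau_n)$ |
| Accurate column, step $t\le 1$ | $O((n+1/t)\log n)\,M(n,t/2)$ | $\Omega(M(n,t/2)/\log(4/t))$ |

For $t=1/n$, the last upper bound is $O(n^2\log n)$. The upper bounds carry an additive constant that depends on the problem, and the lower bounds use an unfavorable choice among optimal dual solutions.

Section 8 gives an explicit non-asymptotic bound for a two-column rule. Section 9 is a discussion. Technical proofs are collected in the Appendix.

## 2 Problem and model formulation

We assume $n\ge3$ throughout. As in Fábián (2020), problem (1) is treated in the bounded and regularized form
$$\min_{z\in\mathcal P}\ \phi(z),\qquad \phi(z)=-\log F(z)+\frac\rho2\|z\|^2, \tag{2}$$
with a fixed $\rho>0$. The feasible set is the nonempty polytope
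$$\mathcal P=\{z\in\mathcal Z\mid z\le Tx\ \text{ for some } x\in\mathcal X \text{ with } Ax\le b\},$$
where $\mathcal Z$ and $\mathcal X$ are bounded boxes. Let $z^*$ be the optimal solution, and put
$$V^*=\phi(z^*),\qquad u^*=\nabla\phi(z^*),\qquad H=\nabla^2\phi(z^*).$$
The smallest and largest eigenvalues of $H$ are $\alpha^*$ and $\omega^*$, and $\kappa=\omega^*/\alpha^*$.

**Observation 1** *Let $\Sigma$ be the correlation matrix of the distribution, and let $L=\rho+\|\Sigma^{-1}\|$. Then*
$$\rho I\preceq\nabla^2\phi(z)\preceq LI\qquad(z\in\mathbb R^n). \tag{3}$$

*Proof* The lower bound follows from the logconcavity of $F$ (Prékopa 1973). With $f$ denoting the density, we have
$$F(z)=\exp\left(-\tfrac12z^T\Sigma^{-1}z\right)\int_{\xi\le0}\exp\left(-z^T\Sigma^{-1}\xi\right)f(\xi)\,d\xi .$$
The logarithm of the integral is smooth, and it is convex by Hölder's inequality. Hence $\nabla^2[-\log F]\preceq\Sigma^{-1}$. $\square$

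We write $\Lambda=L/\rho$. Our upper bounds hold for every twice continuously differentiable function satisfying (3).

### 2.1 Polyhedral models

In iteration $k=1,2,\dots$, the master problem over the current test points $z_i$ is
$$V_k=\min\Big\{\sum_i\lambda_i\phi(z_i)\ \Big|\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iz_i=z',\ z'\in\mathcal P\Big\}. \tag{4}$$
Test points are never deleted.

**Assumption 2** The initial test points are finite in number, and they include the vertices of a fixed simplex $\mathcal S$ that contains $z^*$ in its interior.

This follows from the initialization condition (24) of Fábián (2020), and we assume it throughout.

Let $\bar z_k=\sum_i\lambda_iz_i$ with optimal weights, and let $\bar u_k$ be an optimal dual vector of the constraint $\sum_i\lambda_iz_i=z'$. The reduced cost of a point $z$ is
$$r_k(z)=V_k+\bar u_k^T(z-\bar z_k)-\phi(z).$$
By linear programming duality, a feasible solution with value $V_k$ and a vector $\bar u_k$ form an optimal pair if and only if
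$$\bar u_k^T(z-\bar z_k)\ge0\quad(z\in\mathcal P), \tag{5}$$
$$r_k(z_i)\le0\quad\text{for every current test point } z_i. \tag{6}$$

We introduce
$$\Delta_k=V_k-V^*,\qquad E_k=r_k(\bar z_k),\qquad c_k=r_k(z^*),\qquad G_k=\max_z r_k(z).$$
The sequence $\Delta_k$ is nonincreasing. Convexity gives $E_k=V_k-\phi(\bar z_k)\ge0$. From (3) and (5) we obtain
$$\tfrac\rho2\|\bar z_k-z^*\|^2\le\phi(\bar z_k)-V^*\le\Delta_k\le c_k\le G_k. \tag{7}$$
Applying (5) to $z=\bar z_j$ also gives
$$r_k(\bar z_j)\ge E_j-(\Delta_j-\Delta_k)\qquad\text{for all } j,k. \tag{8}$$

The number $G_k$ is the duality gap. Indeed, the dual objective is $d(u)=\phi^*(u)-\min_{z\in\mathcal P}u^Tz$, where $\phi^*$ is the conjugate of $\phi$. Its minimum is $D=-V^*$, and the minimum of the dual model is $D_k=-V_k$. Hence
$$G_k=[\,d(\bar u_k)-D\,]+[\,D-D_k\,].$$
For the scheme (4), the conclusion of Theorem 9 in Fábián (2020) is therefore exactly $G_k\to0$.

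### 2.2 Measuring the speed

A *run* is an execution of the scheme, with any initial test points satisfying Assumption 2 and any choice of optimal pairs in the master problems. Let $N(\epsilon)$ be the number of iterations of the run with $G_k>\epsilon$.

**Definition 3** On a given problem, a rule for generating test points *costs at most $\gamma$ iterations per bit* if there is a constant $K$ such that every run satisfies
$$N(\epsilon)\le\gamma\log_2(1/\epsilon)+K\qquad(0<\epsilon\le1).$$
It *costs at least $\gamma$* if no smaller coefficient has this property.

The constant $K$ may depend on the problem, on $\mathcal S$ and on the rule. A finite cost implies $G_k\to0$. By (7) and the monotonicity of $\Delta_k$, it also implies linear convergence:
$$\tfrac\rho2\|\bar z_k-z^*\|^2\le\Delta_k\le\min_{j\le k}G_j\le2^{-(k-K)/\gamma}\qquad(k>K). \tag{9}$$

## 3 Column generation rules

Let $z_k^+$ denote the test point added in iteration $k$. Unless stated otherwise, $o(\cdot)$ refers to the gap tending to zero. These terms are uniform over runs and iterations, but may depend on the problem and the rule.

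**Definition 4** A rule has *depth* $\theta\in(0,1]$ if $r_k(z_k^+)\ge\theta G_k$ always holds. It has *local depth* $\theta\in(0,1]$ if it has some positive depth and $r_k(z_k^+)\ge(\theta-o(1))G_k$ as $G_k\to0$.

Depth $\theta$ is hypothesis (40) of Fábián's theorem, and it implies local depth $\theta$. We consider three specific rules.

* The *exact rule* adds the maximizer of $r_k$.
* The *single line search* maximizes $r_k$ along the ray from $\bar z_k$ in the direction $g_k=\bar u_k-\nabla\phi(\bar z_k)$. This is the rule analyzed by Fábián (2020).
* A *relaxed rule with step* $t\in(0,1]$ computes a point $z_k'$ by a rule of local depth $1-\sigma^2$, where $\sigma=1/(200n)$. It then adds
$$z_k^+=\bar z_k+t\,(z_k'-\bar z_k). \tag{10}$$

Since $r_k$ is concave and $E_k\ge0$, a relaxed rule satisfies $r_k(z_k^+)\ge t\,r_k(z_k')$. It therefore has positive depth, and belongs to the class covered by Fábián's theorem.

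## 4 Bounds on the iterates

We use the normalized coordinates
$$y=H^{1/2}(z-z^*),\qquad w=H^{-1/2}(u-u^*).$$
The images of $\bar z_k,z_k',z_k^+,\bar u_k$ are denoted by $\bar y_k,y_k',y_k^+,w_k$. Let
$$q(y)=\phi(z)-V^*-u^{*T}(z-z^*).$$
Then $q(0)=0$, $\nabla q(0)=0$ and $\nabla^2q(0)=I$. By (3), we have $\Lambda^{-1}I\preceq\nabla^2q\preceq\Lambda I$. The reduced cost, written as a function of $y$, and its quadratic approximation are
$$r_k(y)=c_k+w_k^Ty-q(y),\qquad \hat r_k(y)=c_k+w_k^Ty-\tfrac12\|y\|^2 .$$
The bounds $\|y\|^2/(2\Lambda)\le q(y)\le\Lambda\|y\|^2/2$ yield
$$c_k+\frac1{2\Lambda}\|w_k\|^2\le G_k\le c_k+\frac\Lambda2\|w_k\|^2. \tag{11}$$

**Lemma 5** *Let $G_k\le G$, and let $\mathcal B=\{y\mid\|y\|^2\le8\Lambda G\}$.*

*(a) We have $\|w_k\|^2\le2\Lambda G$, and every $y$ with $r_k(y)\ge0$ lies in $\mathcal B$.*

*(b) As $G\to0$, we have $G_k=c_k+\frac12\|w_k\|^2+o(G)$ and, uniformly on $\mathcal B$,*
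$$r_k(y)=\hat r_k(y)+o(G)=G_k-\tfrac12\|y-w_k\|^2+o(G). \tag{12}$$
*In particular, $\|w_k\|^2\le(2+o(1))G$, and $r_k(y)\ge0$ implies $\|y\|^2\le(8+o(1))G$.*

*Proof* The bound on $w_k$ in (a) follows from (11) and $c_k\ge0$. By strong concavity, the set $\{r_k\ge0\}$ lies within distance $\sqrt{2\Lambda G}$ of the maximizer of $r_k$. This set contains $0$, which proves (a).

Taylor's theorem gives $q(y)=\frac12\|y\|^2+o(G)$ on $\mathcal B$. Both $r_k$ and $\hat r_k$ attain their maxima in $\mathcal B$, so the maxima differ by $o(G)$. This proves the formula for $G_k$, and (12) follows by completing the square. The last claim follows from (12) and $\|y\|\le\|y-w_k\|+\|w_k\|$. $\square$

The gaps need not be monotone, so we count iterations by the size of the gap. Let
$$\mathcal I(G)=\{k\mid G/2<G_k\le G\}.$$

**Observation 6** *There is a number $\bar G$, depending only on the problem and on $\mathcal S$, such that $G_k\le\bar G$ in every run. Suppose that, uniformly over runs, $|\mathcal I(G)|$ is bounded for all $G$ and is at most $\gamma$ for small $G$. Then the rule costs at most $\gamma$ iterations per bit.*

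*Proof* In normalized coordinates, let $Q$ be the largest value of $q$ at a vertex of $\mathcal S$. Let $\mathcal S$ contain the ball of radius $R>0$ around $0$. By (6), we have $c_k+w_k^Ty\le Q$ on $\mathcal S$, so $c_k+R\|w_k\|\le Q$. By (11), we may take $\bar G=Q+\Lambda Q^2/(2R^2)$.

Every iteration with $G_k>\epsilon$ belongs to one of the sets $\mathcal I(2^{-i}\bar G)$ with $0\le i<\lceil\log_2(\bar G/\epsilon)\rceil$. All but a bounded number of these sets have at most $\gamma$ elements. $\square$

### 4.1 The depth of line searches

**Proposition 7** *The rule that performs $j\ge1$ steepest ascent steps on $r_k(z)$, starting from $\bar z_k$ and using exact line searches, has depth $1/\Lambda$ and local depth $1-(1-1/\kappa)^j$.*

The argument is that of Proposition 7 and Theorem 14 in Fábián (2020), with the locality controlled by the gap instead of the iteration count.

*Proof of Proposition 7* We work in the original coordinates. Let $r_k(z)\ge0$ and $g=\nabla r_k(z)$. Suppose that $\alpha I\preceq\nabla^2\phi\preceq\omega I$ on a convex set containing $z$, $z+g/\omega$ and the maximizer of $r_k$. Taylor's theorem gives
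$$\frac{\|g\|^2}{2\omega}\le r_k(z+g/\omega)-r_k(z)\le G_k-r_k(z)\le\frac{\|g\|^2}{2\alpha}. \tag{13}$$
Thus a line search from $z$ multiplies the deficit $G_k-r_k$ by at most $1-\alpha/\omega$. The initial deficit is $G_k-E_k\le G_k$.

The choice $(\alpha,\omega)=(\rho,L)$ is always admissible. It gives depth $1/\Lambda$, and also $\|g\|^2\le2LG_k$. Together with Lemma 5(a), this places the three points in a ball of radius $O(\sqrt{G_k})$ around $z^*$, for any $\omega\ge\rho$. On that ball we may take $\alpha=\alpha^*-o(1)$ and $\omega=\omega^*+o(1)$. $\square$

Hence $\lceil2\kappa\ln(200n)\rceil$ line searches produce the point $z_k'$ of a relaxed rule. If $\kappa=1$, one line search is enough.

## 5 Dual viewpoint: linear convergence

**Theorem 8** *For a rule of depth $\theta$, every run satisfies*
$$N(\epsilon)\le(n+1)\left(\frac{47\Lambda}{\theta}\right)^{n/2+1}\left\lceil\log_2\frac{\bar G}{\epsilon}\right\rceil\qquad(0<\epsilon<\bar G).$$
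*A rule of local depth $\theta$ costs at most $(n+1)(47/\theta)^{n/2+1}$ iterations per bit.*

Each cut separates its dual iterate from all later ones. We count such sequences with the following lemma, proved in Appendix A.1. Its device of enlarging a set by a ball comes from polyhedral approximation (Dudley 1974; Bronshtein and Ivanov 1975).

**Lemma 9** *Let $p_1,\dots,p_N\in\mathbb R^m$ have norm at most $R$, and let $0<\delta\le R$. Suppose there are unit vectors $\nu_k$ such that $\nu_k^T(p_k-p_l)\ge\delta$ for all $k<l$. Then $N\le m(4R/\delta)^{(m+1)/2}$.*

*Proof of Theorem 8* Suppose that every $k\in\mathcal I(G)$ satisfies
$$\|w_k\|\le a_1\sqrt G,\qquad\|y_k^+\|\le a_2\sqrt G,\qquad r_k(y_k^+)\ge\theta'G_k .$$
For these $k$, define the following vectors in $\mathbb R^{n+1}$:
$$p_k=\left(\frac{c_k}G,\ \frac{w_k}{a_1\sqrt G}\right),\qquad v_k=\left(1,\ \frac{a_1y_k^+}{\sqrt G}\right).$$
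Then $\|p_k\|\le\sqrt2$ and $\|v_k\|\le(1+a_1^2a_2^2)^{1/2}$. For $k<l$ in $\mathcal I(G)$, condition (6) gives
$$v_k^T(p_k-p_l)=\frac{r_k(y_k^+)-r_l(y_k^+)}G\ge\frac{\theta'}2 .$$
Lemma 9, applied to any finite subset of $\mathcal I(G)$, yields
$$|\mathcal I(G)|\le(n+1)\left(\frac{8\sqrt2\,(1+a_1^2a_2^2)^{1/2}}{\theta'}\right)^{n/2+1}.$$

Note that $8\sqrt{34}<47$. For depth $\theta$, Lemma 5(a) allows $a_1^2=2\Lambda$, $a_2^2=8\Lambda$ and $\theta'=\theta$. This gives $|\mathcal I(G)|\le(n+1)(47\Lambda/\theta)^{n/2+1}$ for all $G$.

For local depth $\theta$, Lemma 5(b) allows $a_1^2=2+o(1)$, $a_2^2=8+o(1)$ and $\theta'=\theta-o(1)$. This gives $|\mathcal I(G)|\le(n+1)(47/\theta)^{n/2+1}$ for small $G$. Both claims now follow by the summation in Observation 6. $\square$

Combining this with Proposition 7, we obtain a rate for the unchanged scheme.

**Corollary 10** *With a single line search per iteration, (9) holds with $\gamma=(n+1)(47\kappa)^{n/2+1}$.*

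## 6 Relaxed steps and spherical codes

Theorem 8 uses only the depth of the cuts. A better bound is available if we also use the position of the new point relative to $\bar z_k$.

We first collect some facts about the code sizes $M(m,s)$ defined in Sect. 1.2. Part (a) is the classical covering bound (Shannon 1959), and (b) is due to Rankin (1955). Part (c) uses a standard projection argument; compare Barg and Musin (2007). Proofs of (a) and (c) are in Appendix A.2.

**Lemma 11** *(a) Let $m\ge2$ and $0<s<1$. At least $2(1-s^2)^{-(m-1)/2}$ caps $\{v\mid v^Tp>s\}$ with $\|p\|=1$ are needed to cover the unit sphere of $\mathbb R^m$. The same number is a lower bound on $M(m,s)$.*

*(b) $M(m,0)=2m$.*

*(c) There is an absolute constant $C_0$ such that, for $n\ge3$ and $0\le s\le1/2$,*
$$M(n,s+1/n)\le C_0\,M(n-1,s-1/n).$$

**Theorem 12** *There is an absolute constant $C$ such that, on every problem (2), a relaxed rule with step $t\in(0,1]$ costs at most*
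$$C\,(n+1/t)\,(\log n)\,M(n,t/2)$$
*iterations per bit. In particular, the exact rule costs $O(n\log n)\,\tau_n$, and the step $t=1/n$ costs $O(n^2\log n)$.*

These coefficients do not depend on $\rho$, on $\kappa$ or on the constraints. The proof rests on an inequality between two dual iterates, from which the primal iterates have been eliminated.

**Proposition 13** *For a relaxed rule, let $j<k$ and $G_j,G_k\le G$. Then*
$$w_j^Tw_k+c_k+(1-t)c_j\le\frac t2\|w_j\|^2+\frac{1-t}t(\Delta_j-\Delta_k)+6\sigma G+o(G). \tag{14}$$

*Proof* The function $r_j$ is nonnegative at $\bar y_j$, $y_j'$ and $y_j^+$. These points therefore lie in $\mathcal B$, where (12) holds for both indices $j$ and $k$. We estimate $\hat r_k$ from both sides at the point
$$\tilde y=(1-t)\bar y_j+tw_j .$$

The local depth of $y_j'$ and (12) give $\|y_j'-w_j\|\le(\sqrt2\,\sigma+o(1))\sqrt G$. Lemma 5(b) gives $\|w_k-y_j^+\|\le(3\sqrt2+o(1))\sqrt G$. By (6), we have $\hat r_k(y_j^+)\le o(G)$. Since $\tilde y-y_j^+=t(w_j-y_j')$, concavity yields
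$$\hat r_k(\tilde y)\le\hat r_k(y_j^+)+(w_k-y_j^+)^T(\tilde y-y_j^+)\le6t\sigma G+o(G). \tag{15}$$

As the Hessian of $\hat r_k$ is $-I$, we also have the identity
$$\hat r_k(\tilde y)=(1-t)\,\hat r_k(\bar y_j)+t\,\hat r_k(w_j)+t(1-t)\cdot\tfrac12\|\bar y_j-w_j\|^2 .$$
By (8) and Lemma 5(b), its three terms satisfy
$$\begin{aligned}
\hat r_k(\bar y_j)&\ge E_j-(\Delta_j-\Delta_k)-o(G),\\
\hat r_k(w_j)&=c_k+w_j^Tw_k-\tfrac12\|w_j\|^2,\\
\tfrac12\|\bar y_j-w_j\|^2&=c_j+\tfrac12\|w_j\|^2-E_j+o(G).
\end{aligned}$$
Substitution gives
$$\hat r_k(\tilde y)\ge(1-t)^2E_j-(1-t)(\Delta_j-\Delta_k)+t\Big[w_j^Tw_k+c_k+(1-t)c_j-\frac t2\|w_j\|^2\Big]-o(G).$$
We drop the nonnegative first term, compare with (15), and divide by $t$. $\square$

*Proof of Theorem 12* A relaxed rule has positive depth, so $|\mathcal I(G)|$ is uniformly bounded by the proof of Theorem 8. By Observation 6, it remains to consider small $G$.

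Let $\xi=1/(64n)$. For $k\in\mathcal I(G)$, the number $\Delta_k+\xi G$ lies in $[\xi G,2G]$. We split $\mathcal I(G)$ into $O(t^{-1}\log n)$ *groups*, within each of which this number varies by a factor of at most $1+t$. For $j<k$ in the same group,
$$\Delta_j-\Delta_k\le t(\Delta_k+\xi G)\le t(c_j+\xi G),$$
because $\Delta_k\le\Delta_j\le c_j$. We have $\xi+6\sigma<1/(16n)$. Hence, for small $G$, inequality (14) gives
$$w_j^Tw_k+c_k\le\frac t2\|w_j\|^2+\frac G{16n}. \tag{16}$$

A group contains at most one index with $\|w_k\|^2\le G/8$. Indeed, if $j<k$ were two such indices, Lemma 5(b) would give $c_k\ge G/2-G/16-o(G)$. The left side of (16) would then be at least $5G/16-o(G)$, while the right side would be less than $G/8$.

The other indices of the group satisfy $G/8<\|w_k\|^2\le3G$. We split them into $O(1+nt)$ *classes*, within each of which $\|w_k\|$ varies by a factor of at most $1+1/(nt)$. For $j<k$ in the same class, (16) and $c_k\ge0$ give
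$$\frac{w_j^Tw_k}{\|w_j\|\,\|w_k\|}\le\frac t2\left(1+\frac1{nt}\right)+\frac1{2n}=\frac t2+\frac1n<1 .$$
The directions of a class thus form a spherical code. By Lemma 11(c), a class has at most $C_0M(n-1,t/2-1/n)$ elements. Altogether,
$$|\mathcal I(G)|\le C\,(n+1/t)\,(\log n)\,M(n-1,t/2-1/n).$$
The last factor is at most $M(n,t/2)$. For $t=1/n$, it is at most $M(n-1,0)=2(n-1)$. $\square$

## 7 A perfectly conditioned problem with slow convergence

We now show that spherical codes do occur in runs of the scheme. As in Nemirovski's example (Nesterov 2004), the dual iterates move over a large optimal face of the model. Here the objective is smooth and is derived from a normal distribution.

### 7.1 Problem specification

Let $F(z)=\prod_i\Phi(z_i)$, where $\Phi$ is the univariate standard normal distribution function. Choose $a$ with $\Phi(a)^n\ge0.9$, and let $0<\rho<\Phi'(a)/(a\Phi(a))$. Let $e$ be a unit vector orthogonal to $\mathbf 1=(1,\dots,1)^T$. We put
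$$Tx=ax_1\mathbf 1+x_2e,\qquad\mathcal X=[-1,1]^2,$$
with no further constraints on $x$. The box $\mathcal Z$ and the simplex $\mathcal S$ contain $a\mathbf 1$ in their interiors.

If $u\le0$ and $u^Te=0$, then
$$u^Tz\ge a\,u^T\mathbf 1\qquad(z\in\mathcal P). \tag{17}$$
The gradient $\nabla\phi(a\mathbf 1)$ is a negative multiple of $\mathbf 1$, so (17) shows that $z^*=a\mathbf 1$. The Hessian $H$ is a multiple of the identity, so $\kappa=1$.

The initial test points are the vertices of $\mathcal S$ and one point $\check z$, with normalized coordinates $\check y=\delta e$. For small $\delta>0$, this point is feasible and $F(\check z)\ge0.5$, as Assumption 1 of Fábián (2020) requires. Moreover, $\phi(\check z)-V^*=q(\check y)$.

### 7.2 Lower bounds

In the next theorem, steps longer than $1$ are also allowed.

**Theorem 14** *Let $0<t<2$ and $0<s<t/2$. On the problem of Sect. 7.1, let test points be generated by (10), with $z_k'$ given by a rule of local depth $1$. There is a constant $K$ with the following property. For every sufficiently small $\epsilon>0$, there are a point $\check z$ and a run such that $\phi(\check z)-V^*>\epsilon$ and $\bar z_k=\check z$ for all*
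$$k\le\frac{M(n-1,s)}{2\log_2(1/s)}\,\log_2\frac1\epsilon-K .$$

*Proof* Let $W=e^\perp$. Suppose that $w\in W$ and that the corresponding vector $u=u^*+H^{1/2}w$ is nonpositive. This holds whenever $\|w\|$ is small. By (17), the pair $(\check z,u)$ satisfies (5). With unit weight on $\check z$, it is therefore optimal in the master problem exactly when
$$q(\check y)+w^Ty-q(y)\le0\quad\text{for every current test point } y. \tag{18}$$

Let $R_0$ and $\eta$ be small positive numbers. In this proof, $o(\cdot)$ refers to $(R_0,\eta)\to0$. Consider an iteration $j$ that uses such a pair, with
$$\delta/\eta\le\|w_j\|\le R_0 .$$
Then $c_j=q(\check y)=o(\|w_j\|^2)$. From (11) and Lemma 5(b), we get $G_j=(\frac12+o(1))\|w_j\|^2$ and $y_j'=w_j+o(\|w_j\|)$. Hence
$$y_j^+=tw_j+o(\|w_j\|),\qquad q(y_j^+)=\left(\tfrac12t^2+o(1)\right)\|w_j\|^2. \tag{19}$$
Now let $w$ satisfy
$$\|w\|\le\|w_j\|\quad\text{and}\quad w^Tw_j\le s\|w_j\|^2. \tag{20}$$
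At $y=y_j^+$, the left side of (18) is then at most $(ts-t^2/2+o(1))\|w_j\|^2$. As $s<t/2$, we can fix $R_0$ and $\eta$, independently of $\delta$, so that this is negative. Thus the point $y_j^+$ cuts off no $w$ that satisfies (20).

The function $q$ is positive at the vertices of $\mathcal S$. After decreasing $R_0$, every $w\in W$ with $\|w\|\le R_0$ gives $u\le0$ and satisfies (18) at these vertices, provided $\delta\le\eta R_0$. At $y=\check y$, condition (18) holds with equality.

Let $M=M(n-1,s)$, and let $v_1,\dots,v_M$ be unit vectors in $W$ with pairwise inner products at most $s$. We list the vectors
$$R_0s^iv_1,\ \dots,\ R_0s^iv_M\qquad\text{for } i=0,1,\dots,\ \text{ as long as } R_0s^i\ge\delta/\eta .$$
Each vector of the list satisfies (20) with respect to each earlier one. For equal $i$ this is the code property, and otherwise it is the Cauchy–Schwarz inequality. By induction, the list is a sequence of optimal dual solutions, each paired with $\check z$.

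Finally, take $\delta^2=4\Lambda\epsilon$. Then $q(\check y)\ge2\epsilon$. The length of the list is at least $M\log_2(\eta R_0/\delta)/\log_2(1/s)$, which has the stated form. $\square$

**Corollary 15** *On the problem of Sect. 7.1, the following hold.*

*(a) For $0<t\le1$, the rule of Theorem 14 costs at least $M(n,t/2)/(2C_0\log_2(4/t))$ iterations per bit. In particular, the exact rule and the single line search both cost at least $\tau_n/(4C_0)$ and at most $O(n\log n)\,\tau_n$.*

*(b) For $0<\theta\le1/2$, some rule of depth $\theta$ costs at least $\theta^{-n/2}$ iterations per bit.*

*Proof* By (7), the iterations counted in Theorem 14 have $G_k>\epsilon$.

For (a), take $s=\max\{t/2-1/n,\ t/4\}$. Then $M(n-1,s)\ge M(n,t/2)/C_0$ by Lemma 11(c), and $1/s\le4/t$. Since $\kappa=1$, the single line search has local depth $1$ by Proposition 7. Both Theorem 12 and Theorem 14 therefore apply to it with $t=1$.

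For (b), take $s=\sqrt{1-\theta}$ and $t\in(2s,1+s)$. Then $0<t-1<s$, so $t(2-t)>\theta$. Let $z_k'$ be the exact maximizer of $r_k$. The rule adds the point (10) if its reduced cost is at least $\theta G_k$, and adds $z_k'$ otherwise. In the run constructed above, (19) gives $r_j(y_j^+)=(t(2-t)+o(1))G_j$. Hence the first case applies throughout, if $R_0$ and $\eta$ are small enough. Lemma 11(a) gives $M(n-1,s)\ge2\theta^{-(n-2)/2}$, and $2\log_2(1/s)=-\log_2(1-\theta)\le2\theta$. $\square$

The kissing number is exponential in $n$, as $\tau_n\ge2(4/3)^{(n-1)/2}$ by Lemma 11(a). An exponential bound persists if the solver returns only extreme dual solutions. The proof of this fact is in Appendix A.3.

**Observation 16** *Let $t\le1$, and replace $M(n-1,s)$ by $2(1-s^2)^{-(n-2)/2}$ in Theorem 14. Then, in the iterations counted, $\bar u_k$ can be chosen as an extreme point of the set of optimal dual vectors.*

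## 8 The search line revisited

Theorem 12 is asymptotic, and for $\kappa>1$ it may require several gradients per iteration. Both restrictions can be removed if we add two points of the first search line, one on each side of $\bar z_k$. The *two-column rule* adds
$$\bar z_k\pm\frac\beta L\,g_k,\qquad\text{where}\quad g_k=\bar u_k-\nabla\phi(\bar z_k),\quad\beta=\frac1{8\sqrt n}. \tag{21}$$
Other points, such as the result of the line search, may be added as well.

**Theorem 17** *Let $\Gamma(\lambda)=(512n\lambda+1)(1+n\ln(512n\lambda))$. Every run of the two-column rule satisfies*
$$N(\epsilon)\le\Gamma(\Lambda)\left\lceil\log_2(\bar G/\epsilon)\right\rceil\qquad(0<\epsilon<\bar G).$$
*Moreover, the rule costs at most $\Gamma(2L/\alpha^*)$ iterations per bit.*

The two columns confine all later dual iterates to a slab. We count the slabs by a determinant argument, of the kind used for the ellipsoid method and, by Russo and Van Roy (2013), for the eluder dimension of linear functions.

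*Proof of Theorem 17* Let $\mu\in(0,L]$ be such that
$$G_k\le E_k+\frac{\|g_k\|^2}{2\mu}\qquad(k\in\mathcal I(G)). \tag{22}$$
By the proof of Proposition 7, we may always take $\mu=\rho$, and for small $G$ we may take $\mu=\alpha^*/2$. By the summation in Observation 6, it suffices to prove $|\mathcal I(G)|\le\Gamma(L/\mu)$.

For $j<k$, the function $r_k$ is nonpositive at both points added in iteration $j$. Expanding $r_k$ around $\bar z_j$, and using (3) and (8), we get
$$E_j+\frac\beta L\left|(\bar u_k-\nabla\phi(\bar z_j))^Tg_j\right|\le\Delta_j-\Delta_k+\frac{\beta^2}{2L}\|g_j\|^2. \tag{23}$$
We split $\mathcal I(G)$ into at most $512nL/\mu+1$ groups, within each of which $\Delta_k$ varies by at most $\beta^2\mu G/(8L)$. Take any $N$ indices of one group, and renumber them $1,\dots,N$ in increasing order.

Let $j<N$. By (23), we have $E_j\le G/4+\|g_j\|^2/(2\mu)$. Then (22) and $G_j>G/2$ give $\|g_j\|^2\ge\mu G/4$. For $j<k\le N$, the right side of (23) is therefore at most $\beta^2\|g_j\|^2/L$. With $h_j=g_j/\|g_j\|^2$, this means
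$$\left|(\bar u_k-\nabla\phi(\bar z_j))^Th_j\right|\le\beta\qquad(j<k\le N).$$
Put $v_j=\bar u_j-\bar u_N$. Since $g_j^Th_j=1$, it follows that
$$v_j^Th_j\ge1-\beta,\qquad|v_k^Th_j|\le2\beta\quad(j<k),\qquad\|h_j\|^2\le\frac4{\mu G}.$$
Applying (13) at $z=z^*$ gives $\|\bar u_j-u^*\|^2\le2LG$ for $j\le N$. Hence $\|v_j\|^2\le8LG$.

Define positive definite matrices by
$$Q_1=\frac I{8LG},\qquad Q_{j+1}=\left(1-\frac1n\right)Q_j+\frac1n\cdot\frac{h_jh_j^T}{4\beta^2}\qquad(j<N).$$
Each $Q_j$ is a convex combination of $Q_1$ and the matrices $h_ih_i^T/(4\beta^2)$ with $i<j$. Consequently $v_j^TQ_jv_j\le1$ and $Q_j\preceq I/(\beta^2\mu G)$.

For $j<N$, the Cauchy–Schwarz inequality now gives $h_j^TQ_j^{-1}h_j\ge(1-\beta)^2$. The determinant formula for rank-one updates yields
$$\frac{\det Q_{j+1}}{\det Q_j}\ge\left(1-\frac1n\right)^{n-1}\frac{(1-\beta)^2}{4n\beta^2}\ge\frac{16\,(7/8)^2}{\exp(1)}>\exp(1).$$
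On the other hand, $\det Q_N/\det Q_1\le(512nL/\mu)^n$. Thus $N\le1+n\ln(512nL/\mu)$. Multiplying by the number of groups completes the proof. $\square$

## 9 Discussion

Every rule of positive depth makes the scheme (4) converge linearly. The reduced cost of the new column, however, does not determine the speed. In the runs of Sect. 7, the steps $t$ and $2-t$ attain asymptotically the same fraction $t(2-t)$ of the best reduced cost. Yet the step $1/n$ costs $O(n^2\log n)$ iterations per bit. The step $2-1/n$ costs at least $(n/2)^{n/2-1}$, by Theorem 14 with $s=1-1/n$ and Lemma 11(a). Even the best column has exponential cost. Thus good local conditioning and a large reduced cost do not guarantee the simplex-like iteration counts discussed in Fábián (2020).

The results have limits. The additive constant in Theorem 12 comes from Theorem 8 and may be exponentially large or worse; only Theorem 17 gives a polynomial bound from the first iteration. The lower bounds use degenerate master problems and an unfavorable choice of dual solutions, so they do not conflict with the good performance observed in experiments. All the bounds concern the scheme with a linear programming master problem. Projected gradient methods, which solve quadratic subproblems, have dimension-free linear rates for (2).

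Two questions remain open. One is the true dependence on $\kappa$ in Corollary 10. The other is whether the single column $\bar z_k+tg_k$, with a suitably small $t$, has polynomial cost for general $\kappa$.

## A Technical proofs

### A.1 Counting separated points

*Proof of Lemma 9* Let $B_k$ be the closed ball of radius $R$ around $p_k$, and let
$$C_k=\{p\in B_k\mid\nu_k^T(p-p_k)>R-\delta\}.$$
For $l>k$ and $p\in B_l$, we have $\nu_k^T(p-p_k)\le R-\delta$. Hence the sets $C_k$ are pairwise disjoint. They all lie in the ball of radius $2R$ around the origin.

Let $\Omega_m$ be the volume of the unit ball in $\mathbb R^m$, so that $\Omega_m\le2\Omega_{m-1}$. Up to a null set, $C_k$ contains a cone of height $\delta$ whose base has radius $\sqrt{2R\delta-\delta^2}\ge\sqrt{R\delta}$. Comparing volumes, we get
$$N\,\frac\delta m\,\Omega_{m-1}(R\delta)^{(m-1)/2}\le2\,\Omega_{m-1}(2R)^m,$$
which is the claim. $\square$

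### A.2 Sizes of spherical codes

*Proof of Lemma 11* (a) A unit vector $v$ with $v^Tp>s$ satisfies $\|v-sp\|^2\le1-s^2$. The convex hull of the cap is therefore contained in a half-ball of radius $\sqrt{1-s^2}$ with the same flat base. Surface area is monotone under inclusion of convex bodies. Hence the cap occupies at most the fraction $\frac12(1-s^2)^{(m-1)/2}$ of the sphere, which proves the covering bound. The caps around the points of a maximal code cover the sphere, which proves the bound on $M(m,s)$.

(c) For $3\le n\le6$, the left side is at most $M(6,5/6)<\infty$, and the code size on the right is at least $1$.

Let $n\ge7$. For a fixed unit vector $v$ and a uniformly random unit vector $p$, consider the event
$$\sqrt{5/n}\le v^Tp\le\sqrt{6/n}.$$
Its probability is positive, and tends to $\Phi(\sqrt6)-\Phi(\sqrt5)$ as $n\to\infty$. It is therefore at least an absolute constant $\pi_0>0$. Given a code with inner products at most $s+1/n$, some $p$ satisfies these inequalities for at least the fraction $\pi_0$ of the code points.

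Project these points onto $p^\perp$ and normalize them. The inner product of two of the resulting vectors is a quotient, with numerator at most $s-4/n$ and denominator in $[1-6/n,1]$. If the numerator is nonpositive, the quotient is at most $s-4/n$. Otherwise it is at most $(s-4/n)/(1-6/n)$, which is at most $s-1/n$ because $s\le1/2$. Hence $\pi_0M(n,s+1/n)\le M(n-1,s-1/n)$. $\square$

### A.3 Extreme dual solutions

*Proof of Observation 16* We keep the notation of the proof of Theorem 14. Let $U_k$ be the set of those $w\in W$ that give $u\le0$ and satisfy (18) in iteration $k$.

Small moves from $\check z$ along $\pm e$, or along a negative coordinate direction, stay in $\mathcal P$. Condition (5) at $\check z$ therefore forces $u^Te=0$ and $u\le0$. Hence, while $U_k$ is nonempty, it is the whole set of optimal dual vectors. It is compact by the proof of Observation 6.

We choose $\bar z_k=\check z$ and a vector $w_k\in U_k$ of maximal norm, which is an extreme point. The rule has some depth $\theta>0$, because $t\le1$. Since $G_k\ge q(\check y)>0$ in these iterations, Theorem 8 shows that $U_k$ eventually becomes empty.

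If $\|w_j\|\ge R_0$, then (11) gives
$$q(\check y)+w_j^Ty_j^+\ge r_j(y_j^+)\ge\theta R_0^2/(2\Lambda).$$
The vectors $w_j$ are bounded. For small $\delta$, the norms $\|y_j^+\|$ of these points are therefore bounded below by a positive constant independent of $\delta$. Since $q(y)\ge\|y\|^2/(2\Lambda)$, there is a fixed $R_1\in(0,R_0]$ such that, for small $\delta$, these points cut off no $w$ with $\|w\|\le R_1$.

Fix $R\in[\delta/\eta,R_1]$. Let $k$ be the first index for which $U_k$ misses the sphere of radius $R$ in $W$. All $j<k$ have $\|w_j\|\ge R$. The initial test points and the sign constraints remove nothing from this sphere. By the previous paragraph and (20), neither do the iterations with $\|w_j\|\ge\min\{R_0,R/s\}$. By (20) again, any other iteration removes only points with $w^Tw_j>sR\|w_j\|$, and these form a cap.

By Lemma 11(a), at least $2(1-s^2)^{-(n-2)/2}$ iterations thus satisfy $R\le\|w_j\|<R/s$. We sum over the disjoint ranges given by $R=R_1s^i\ge\delta/\eta$, $i=0,1,\dots$, and take $\delta^2=4\Lambda\epsilon$ as before. $\square$

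## References

- Barg A, Musin OR (2007) Codes in spherical caps. Adv Math Commun 1:131–149
- Ben-Ameur W, Neto J (2007) Acceleration of cutting-plane and column generation algorithms: applications to network design. Networks 49:3–17
- Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. Sib Math J 16:852–853
- Csizmás E, Drenyovszki R, Szántai T, Fábián CI (2024) Applying random coordinate descent in a probability maximization scheme. Preprint, Optimization Online
- Dempster MAH, Merkovsky RR (1995) A practical geometrically convergent cutting plane algorithm. SIAM J Numer Anal 32:631–644
- Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory 10:227–236
- Fábián CI (2020) Gaining traction: on the convergence of an inner approximation scheme for probability maximization. Cent Eur J Oper Res. https://doi.org/10.1007/s10100-020-00697-3
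- Fábián CI, Csizmás E, Drenyovszki R, van Ackooij W, Vajnai T, Kovács L, Szántai T (2018) Probability maximization by inner approximation. Acta Polytech Hung 15:105–125
- Kelley JE (1960) The cutting-plane method for solving convex programs. J Soc Ind Appl Math 8:703–712
- Lan G (2022) Complexity of stochastic dual dynamic programming. Math Program 191:717–754
- Nesterov Y (2004) Introductory lectures on convex optimization: a basic course. Kluwer, Boston
- Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343
- Rankin RA (1955) The closest packing of spherical caps in $n$ dimensions. Proc Glasgow Math Assoc 2:139–144
- Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. In: Advances in neural information processing systems 26
- Shannon CE (1959) Probability of error for optimal codes in a Gaussian channel. Bell Syst Tech J 38:611–656
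- Topkis DM (1982) A cutting-plane algorithm with linear and geometric rates of convergence. J Optim Theory Appl 36:1–22
- Wentges P (1997) Weighted Dantzig–Wolfe decomposition for linear mixed-integer programming. Int Trans Oper Res 4:151–162
- Wolfe P (1970) Convergence theory in nonlinear programming. In: Abadie J (ed) Integer and nonlinear programming. North-Holland, Amsterdam
- Zhou S, Gupta S, Udell M (2018) Limited memory Kelley's method converges for composite convex and submodular objectives. In: Advances in neural information processing systems 31
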